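# Minimax Limits of Median Pooling: A Sub-Gaussian Noise Floor and Exact Gaussian Constants

Claude

*Autonomous unpublished manuscript*

## Abstract

Median pooling replaces $m$ noisy item-level estimates by one category-level value. Under a margin condition with rank slack $\tau$ and width $\delta_0$, Forouhesh (2026) bounds its error by $\delta_0+\sigma\sqrt{2\log(2/\tau)}$. We determine how far any estimator can go below this bound. For independent sub-Gaussian errors and fixed $\tau\le1/20$, the large-$m$ minimax error is within $3\sigma$ of $\max\{t,(t+\delta_0)/2\}$, where $t=\sigma\sqrt{2\log(1/\tau)}$. For Gaussian errors of known variance, with $\delta_0$ of smaller order than the error, we find **exact constants**. At fixed $\tau<1/2$ the minimax error is asymptotic to $\sigma\Lambda(\tau)/\sqrt{\log m}$, where $\Lambda$ comes from best band-limited approximation of the sign function. At $\tau=m^{-\beta}$, $0<\beta\le1$, it is asymptotic to $\sigma a_*(\beta)\sqrt{\log m}$, where $a_*$ is given by a planar obstacle problem. This constant has a phase transition: it equals $\sqrt{4\beta-2}$ exactly when $\beta\ge\beta_c$, for a threshold $\beta_c\in[4/7,\,1/2+4/\pi^2]$. The sample median attains it only at $\beta=1$.

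## 1 Introduction

Retail catalogs contain many items with too few promotions to support their own response kernels. Contextual Deconvolution (Forouhesh, 2026) therefore takes the coordinatewise median of the estimated kernels in a category. Theorem 3 of that paper justifies this step. For one coordinate, it bounds the distance to the median of the true kernels by

$$\delta_0+\sigma\sqrt{2\log(2/\tau)}\qquad\text{with probability at least }1-2e^{-m\tau^2/2}.\tag{1}$$

Adding items improves the confidence in (1) but leaves the radius unchanged. This floor could come from the proof, from the estimator, or from the problem. We separate these causes by treating pooling as a **counting problem**: locating a median amounts to deciding on which side of a point most true values lie.

**Contributions.**

1. **A Noise Floor for Every Estimator.** In the sub-Gaussian model of (1), with $\tau\le1/20$ and $m$ large, the noise term is optimal up to an additive $O(\sigma)$. The coefficient of $\delta_0$ can be lowered to $1/2$ and no further (Theorem 1).
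2. **The Exact Constant at a Fixed Margin.** For known Gaussian noise and negligible $\delta_0$, the floor disappears, although the sample median remains inconsistent. We identify the minimax error up to a factor $1+o(1)$ (Theorem 2).
3. **The Phase Diagram for Thin Margins.** In the same Gaussian model, our main result gives the exact constant at every polynomial margin (Theorem 3). It covers $\tau\ll m^{-1/2}$, where (1) is vacuous, and the median of arbitrary normal means.

**Scope and positioning.** These are worst-case results about the pooling step. They make no claim about forecasts or inventory costs.

## 2 Related Work

### 2.1 Robust Location and Mean-Shift Contamination

Huber (1964) proved minimax bias bounds by fitting two locations to one observed law. Our sub-Gaussian lower bound adapts that idea.

The closest Gaussian result is due to Kotekal and Gao (2024), who assume that a *majority of the means coincide*. With $(1/2+\tau)m$ equal means and $\tau<1/4$, they obtain the order $\sigma/\sqrt{\log(m\tau^2)}$ when $m\tau^2$ is large. They obtain the order $\sigma\sqrt{\log m}$ at $\tau=m^{-\beta}$, $1/2<\beta\le1$. Their class is contained in ours, and their rates leave constants open. For $0<\beta<1/2$ our minimax error exceeds theirs by a factor of order $\log m$. Carpentier et al. (2021) treat one-sided shifts, and Diakonikolas et al. (2026) treat general noise laws. We borrow the matching of Fourier transforms from this literature.

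### 2.2 Deconvolution and Nonsmooth Functionals

Hall and Lahiri (2008) and Dattner, Reiß and Trabs (2016) estimate quantiles of a latent distribution under smoothness assumptions. Here the latent values are fixed, and no smoothness is assumed.

Duality between approximation and indistinguishable priors appears in Lepski, Nemirovski and Spokoiny (1999). Cai and Low (2011) used it to express an exact minimax risk through Bernstein's constant. The extremal function of Eremenko and Yuditskii (2007) plays that role in Theorem 2. For Theorem 3 we pass from subharmonic to entire functions by $L^2$ extension, a standard device in complex analysis (Demailly, 1992).

### 2.3 Permutation Mixtures

Independent draws from a prior cannot enforce a margin much smaller than $m^{-1/2}$, so we shuffle groups of prescribed sizes. Hannan showed that moving one observation between two large groups with fixed overlapping laws is asymptotically undetectable. Han and Niles-Weed (2024) review that result and give quantitative bounds. Lemma 2 is a variant in which the overlap may vanish and both laws may change.

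## 3 Method: Pooling by Counting

### 3.1 Problem Formulation

Let $m$ be odd and $h=(m+1)/2$. We observe $Y_s=\theta_s+e_s$, $s=1,\dots,m$, with independent errors. The target is the median $\mu=\theta_{(h)}$.

**Assumption 1 (Median margin; Forouhesh, 2026).** Each of the sets $\{s:\theta_s\le\mu+\delta_0\}$ and $\{s:\theta_s\ge\mu-\delta_0\}$ has at least $(\frac12+\tau)m$ elements.

Fix $\alpha\in(0,1/2)$. The **minimax error** is the infimum of the radii $r$ for which some estimator satisfies $\mathbb P(|\hat\mu-\mu|>r)\le\alpha$ on every instance obeying Assumption 1. Estimators may use $\sigma,\tau,\delta_0$. We denote it by:

- $R_m^{\rm sub}$ when the errors have arbitrary, possibly different, centered laws with $\mathbb Ee^{\lambda e_s}\le e^{\lambda^2\sigma^2/2}$ for all $\lambda$, as in (1);
- $R_m^{\rm G}$ when $e_s\sim N(0,\sigma^2)$.

The results extend to kernels of fixed dimension under sup-norm loss. Upper bounds take a union over coordinates, and lower bounds vary one coordinate.

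### 3.2 Two Estimators

**Mid-quantile pooling** returns

$$\tfrac12\big(Y_{(h-j)}+Y_{(h+j)}\big),\qquad j=\lceil\tau m/4\rceil.\tag{2}$$

**Deconvolved counting** uses a score $g$ whose Gaussian average approximates a step. Take $\sigma=1$ and $L=\log m$. It returns

$$\min\Big\{u\in L^{-1}\mathbb Z:\ |u-Y_{(h)}|\le5\sqrt L,\ \ \sum_sg(Y_s-u)<m/2\Big\},\tag{3}$$

or $Y_{(h)}$ if this set is empty.

### 3.3 Two Extremal Problems

**Fixed margins.** Put $E_a=\{x\in\mathbb R:|x|\ge a\}$. Let $\ell(a)$ be the least uniform error on $E_a$ in approximating $\operatorname{sgn}$ by an entire function of exponential type at most one. Define $\Lambda(\tau)$ by

$$\ell(\Lambda(\tau))=2\tau.$$

**Thin margins.** For $z=x+iy$, define the obstacle $Q_a(z)=\frac12(1+y^2)+q_a(x)$, where

$$q_a(x)=\max_{w\in\mathbb R}\Big\{\frac{(a-|w|)_+^2}{4}-\frac{(x-w)^2}{2}\Big\}=\begin{cases}a^2/4-x^2/2,&|x|\le a/2,\\ (a-|x|)_+^2/2,&|x|\ge a/2.\end{cases}$$

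Call $v$ *admissible for $a$* if it is subharmonic on $\mathbb C$, $v\le Q_a$ everywhere, and $v\le0$ on $E_a$. Set

$$B(a)=\sup\{v(x):\ x\in[-a,a],\ v\text{ admissible for }a\}.$$

Lemma 3 shows that $B$ is an increasing bijection from $(0,\sqrt2]$ onto $(0,1]$. We write $a_*=B^{-1}$.

## 4 Results

### 4.1 Sub-Gaussian Errors

**Theorem 1 (Noise floor).** Fix $0<\tau\le1/20$ and $\delta_0\ge0$. Put $t=\sigma\sqrt{2\log(1/\tau)}$ and $r_*=\max\{t,(t+\delta_0)/2\}$.

(a) If $\tau m\ge8$, estimator (2) has error at most $r_*+3\sigma$ with probability at least $1-4e^{-\tau m/24}$.

(b) $\liminf_m R_m^{\rm sub}\ge r_*-3\sigma$.

**Finding 1: The floor belongs to the problem.** Even the leading constant $\sqrt2$ in (1) is optimal as $\tau\to0$. The width term can be improved, and so can the order of the confidence exponent, from $m\tau^2$ to $m\tau$.

### 4.2 Gaussian Errors with a Fixed Margin

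**Theorem 2 (Fixed margin).** Fix $0<\tau<1/2$ and let $\delta_0=o(\sigma/\sqrt{\log m})$. Then

$$R_m^{\rm G}\sim\frac{\sigma\Lambda(\tau)}{\sqrt{\log m}}.$$

As $\tau\to0$, $\Lambda(\tau)=\log\frac1\tau-\frac12\log\big(2\pi\log\frac1\tau\big)+o(1)$.

**Finding 2: The sample median misses this gain.** Put $\lceil(\frac12+\tau)m\rceil$ means at zero and send the others to $+\infty$. The sample median then converges to $\sigma\Phi^{-1}(1/(1+2\tau))>0$, where $\Phi$ is the normal distribution function.

### 4.3 Gaussian Errors with a Thin Margin

**Theorem 3 (Phase diagram).** Let $\tau=m^{-\beta+o(1)}$ with $0<\beta\le1$, and let $\delta_0=o(\sigma\sqrt{\log m})$. Then

$$R_m^{\rm G}\sim\sigma\,a_*(\beta)\sqrt{\log m}.$$

The constant has the following properties.

(a) **Wide margins.** $a_*(\beta)/\beta\to1$ as $\beta\to0$.

(b) **Transition.** There is $\beta_c\in[\frac47,\frac12+\frac4{\pi^2}]$ such that $a_*(\beta)^2=4\beta-2$ for $\beta\ge\beta_c$, and $a_*(\beta)^2>4\beta-2$ for $\beta<\beta_c$.

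(c) **Strict gain.** $a_*(\beta)<\sqrt{2\beta}$ for every $\beta<1$.

**Finding 3: The sample median is optimal only at the endpoint.** In the configuration of Finding 2, the sample median has rank at most $\tau m+2$ from the top among about $m/2$ centered normals. Its error is therefore at least $(\sqrt{2\beta}-o(1))\sigma\sqrt{\log m}$, which is suboptimal for $\beta<1$.

At $\tau=1/(2m)$, Assumption 1 holds for every $\theta$. The median of arbitrary normal means thus has minimax error asymptotic to $\sigma\sqrt{2\log m}$. This is also the error of estimating all $m$ means simultaneously by $Y$.

## 5 Conclusion and Future Work

Under the hypotheses of (1), no pooling rule removes the noise floor. When the noise is known to be Gaussian and $\delta_0$ is negligible, two extremal problems determine exactly how much can be gained.

**Limitations.** Below $\beta_c$ the constant is characterized variationally, without a closed form, and $\beta_c$ itself is only bracketed. The Gaussian results are asymptotic. The score in Theorem 3 comes from an existence theorem, and we claim no efficient construction.

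**Future Work.** Natural next steps are to compute $\beta_c$ and to treat Gaussian errors when $\delta_0$ is comparable to the minimax error.

## Appendix A. Notation and Reductions

We set $\sigma=1$, $L=\log m$ and $n=\lceil(\frac12+\tau)m\rceil$. The variable $Z$ is standard normal with density $\varphi$. We write $\operatorname{sinc}z=\sin z/z$, so $|\operatorname{sinc}z|\le Ce^{|y|}/(1+|z|)$. Factors $m^{o(1)}$ are uniform in all function arguments.

Every lower bound uses Le Cam's **two-prior argument**. Suppose two priors give probability $1-o(1)$ to valid instances with medians $r$ and $-r$, respectively, and their data laws have total variation distance $o(1)$. Then the minimax error is eventually at least $r$. Otherwise the sign of an estimator would be a test with total error at most $2\alpha+o(1)<1$.

Call a sequence of scores $g$ an *$A$-counter* if, for some $c>0$, all large $m$ and all $\theta\in\mathbb R^m$, the sum $T=\sum_sg(\theta_s+Z_s)$ satisfies:

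- $\mathbb P(T\ge m/2)\le m^{-c}$ whenever at least $n$ entries of $\theta$ are $\le-A$;
- $\mathbb P(T<m/2)\le m^{-c}$ whenever at least $n$ entries are $\ge A$.

**Lemma 1 (Inversion).** If $g$ is an $A$-counter and $A+\delta_0\le2\sqrt L$, then under Gaussian noise (3) has error at most $A+\delta_0+1/L$, with probability tending to one uniformly.

*Proof.* With probability tending to one, $|Y_{(h)}-\mu|\le\max_s|e_s|\le2\sqrt L$. The search window then lies within $7\sqrt L$ of $\mu$ and contains the first grid point above $\mu+A+\delta_0$. There are $O(L^{3/2})$ grid points within $7\sqrt L$ of $\mu$. By Assumption 1 and a union bound, with probability tending to one the last inequality in (3) holds at all those with $u\ge\mu+A+\delta_0$ and fails at all those with $u\le\mu-A-\delta_0$. ∎

**Lemma 2 (Relabeling).** Let $P$ be the law of independent draws, $n_+$ from a positive density $p_+$ and $n_-=m-n_+$ from a positive density $p_-$, in uniformly random order. Define $P^*$ similarly from $n_\pm^*,p_\pm^*$. Suppose that

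$$n_+p_++n_-p_-=n_+^*p_+^*+n_-^*p_-^*=:m\lambda.$$

Suppose also that $n_+/m$ and $n_+^*/m$ tend to $1/2$, that $p_\pm^*/p_\pm\to1$ uniformly, and that $m\int\min(p_+,p_-)\to\infty$. Then $\mathrm{TV}(P,P^*)\to0$.

*Proof.* Put $\varpi=n_+p_+/(m\lambda)$ and $V_0=m\int\varpi(1-\varpi)\lambda$. Stars denote the corresponding objects for $P^*$. The hypotheses give $V_0\to\infty$ and $|\varpi^*-\varpi|\le o(1)\,\varpi(1-\varpi)$.

Given $Y$, let $S$ be a sum of independent Bernoulli$(\varpi(Y_s))$ variables, with conditional mean $M$ and variance $V$. If $Y\sim\lambda^{\otimes m}$, its law conditional on $S=n_+$ is $P$. Hence

$$\frac{dP}{d\lambda^{\otimes m}}=\frac{\Pr(S=n_+\mid Y)}{\Pr(\mathrm{Bin}(m,n_+/m)=n_+)}.$$

By Stirling's formula, the denominators for $P$ and $P^*$ have ratio tending to one.

Under $P$, a sum $\sum_sf(Y_s)$ is distributed as a sum of independent terms, with total mean $m\int f\lambda$. Thus $V$ has mean $V_0$ and variance at most $V_0$. It follows that $V/V_0$ and $V^*/V_0$ tend to one in probability. Next, $M-n_+$ is centered with variance at most

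$$n_+\int(1-\varpi)^2p_++n_-\int\varpi^2p_-=V_0.$$

Finally, $(M^*-n_+^*)-(M-n_+)$ is centered with variance at most $m\int(\varpi^*-\varpi)^2\lambda=o(V_0)$.

The local limit theorem for independent Bernoulli sums (see Pitman, 1997) states that, for an absolute constant $C$,

$$\sup_j\Big|\sqrt V\Pr(S=j\mid Y)-\varphi\big((j-M)/\sqrt V\big)\Big|\le C/\sqrt V.$$

Applying it to both numerators gives $dP^*/dP\to1$ in $P$-probability. Therefore $\mathrm{TV}=\mathbb E_P(1-dP^*/dP)_+\to0$. ∎

## Appendix B. Theorem 1: The Sub-Gaussian Floor

*Step 1 (upper bound).* Label the items so that $\theta$ is nondecreasing. Put $c=\sqrt{2\log16}<3$ and $t_1=\sqrt{2\log(16/\tau)}\le t+c$. Consider

$$N_1=\#\{s\le h:e_s>t_1\}+\#\{h<s\le n:e_s>c\},\qquad N_2=\#\{s\ge h:e_s<-t_1\}.$$

Since $|n-h-\tau m|\le1/2$, both have mean at most $\tau m/8$. By Chernoff's bound, each is below $\tau m/4$ except with probability $e^{-\tau m/24}$. On these events $n-N_1\ge h+j$ and $N_2\le j$, so

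$$\mu-t_1\le Y_{(h+j)}\le\mu+\max(t_1,\delta_0+c).$$

The reflected bounds hold for $Y_{(h-j)}$. The midpoint therefore has error at most $\frac12(t_1+\max(t_1,\delta_0+c))\le r_*+c$.

*Step 2 (two priors with one data law).* Let $X$ be symmetric and finitely supported, with an atom at zero. Put $\bar\mu=\mathbb E[X\mid X\ge0]$. Draw the $Y_s$ as independent copies of $X$. Set $\theta_s=\bar\mu$ if $Y_s\ge0$, and $\theta_s=Y_s$ otherwise.

Given $\theta$, the errors are independent and centered. The median equals $\bar\mu$ with probability tending to one. The reflected construction has the same data law. So $\liminf R_m^{\rm sub}\ge\bar\mu$, provided that:

1. the law of $X-\bar\mu$ given $X\ge0$ has variance proxy at most one;
2. $\mathbb P(\theta_s\ge\bar\mu-\delta_0)>\frac12+\tau$.

The other margin inequality is automatic, because every $\theta_s\le\bar\mu$.

*Step 3 (choice of $X$).* For $p<1/2$, put $b_p=\sqrt{2\log((1-p)/p)}$ and $\mu_p=(1-p)b_p$. By the Kearns–Saul inequality (see Berend and Kontorovich, 2013), a centered two-point law with weights $p,1-p$ and gap $b_p$ has variance proxy at most $1-2p$. If $(1-p)/p\ge1/(10\tau)$, then

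$$\mu_p\ge t-\sqrt{2\log10}-e^{-1/2}>t-3,$$

using $p\sqrt{2\log(1/p)}\le e^{-1/2}$. Both choices of $p$ below meet this condition.

For $\delta_0\le t$, take $p=8\tau/(1+4\tau)$. Give $X$ mass $4\tau$ at zero and mass $\frac12-2\tau$ at each of $\pm b_p$. Conditions 1 and 2 hold, and $\bar\mu=\mu_p$.

For $\delta_0>t$, take $p=4\tau$, so that $\mu_p\le t$. Choose $0<u<(\delta_0-\mu_p)/2$. Give $X$ mass $2\varepsilon$ at zero, mass $2\tau$ at each of $\pm u$, and mass $\frac12-2\tau-\varepsilon$ at each of $\pm(u+b_p)$. As $\varepsilon\to0$, the conditional law tends to a two-point law as above, and $\bar\mu\to u+\mu_p$.

For small $\varepsilon$, condition 2 holds because $\bar\mu-\delta_0<-u$. Condition 1 holds because $2\lambda^{-2}\log\mathbb Ee^{\lambda e}$ is jointly continuous in $\lambda$ and the weights, is uniformly $O(1/|\lambda|)$, and is at most $1-2p$ in the limit. Letting $u\uparrow(\delta_0-\mu_p)/2$ gives the bound $(\delta_0+\mu_p)/2\ge r_*-3$. ∎

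## Appendix C. Theorem 2: The Fixed-Margin Constant

We use the following facts from Eremenko and Yuditskii (2007, Theorems 2 and 3 and the accompanying description of the extremal function). The function $\ell$ is continuous and strictly decreasing, takes every value in $(0,1)$, and satisfies $\ell(a)\sim\sqrt{2/(\pi a)}\,e^{-a}$ as $a\to\infty$. The best approximant $f_a$ is real and odd, with $f_a(a)=1-\ell(a)$. All its critical points are real and lie outside $[-a,a]$. The expansion of $\Lambda$ follows by inversion.

*Step 1 (upper bound).* Take $a>\Lambda(\tau)$ and $\Omega=(1-\varepsilon)\sqrt L$. Define $K$ by $\hat K(s)=e^{s^2/2}\chi(s)$. Here $\chi$ is an even smooth cutoff with bounded derivative, equal to one for $|s|\le\Omega+1$ and zero for $|s|\ge\Omega+2$. Then

$$\|K\|_1\le C(\|\hat K\|_2+\|\hat K'\|_2)\le e^{\Omega^2/2+O(\Omega)}.$$

The score $g=\frac12(1+K*f_a(\Omega\,\cdot))$ satisfies $\mathbb Eg(\theta+Z)=\frac12(1+f_a(\Omega\theta))$.

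We have $f_a\le1+\ell(a)$ on $\mathbb R$ and $f_a\le-1+\ell(a)$ on $(-\infty,-a]$. If $n$ entries of $\theta$ are at most $-a/\Omega$, then

$$\mathbb ET\le m/2-(\tau-\ell(a)/2)m,\qquad\operatorname{Var}T\le m^{1+(1-\varepsilon)^2+o(1)}.$$

Chebyshev's inequality and symmetry show that $g$ is an $(a/\Omega)$-counter. Apply Lemma 1, then let $a\downarrow\Lambda(\tau)$ and $\varepsilon\downarrow0$.

*Step 2 (dual measure).* Now take $a<\Lambda(\tau)$ and write $\ell=\ell(a)>2\tau$. Let $\mathcal V$ be the real Schwartz functions with spectrum in $[-1,1]$. Choose $\kappa\in\mathcal V$ of integral one. The function $\operatorname{sgn}-\operatorname{sgn}*\kappa$ belongs to $C_0(E_a)$ and has distance at least $\ell$ from $\mathcal V$. Hahn–Banach gives a real measure $\nu$ on $E_a$, with $\|\nu\|\le2$, that annihilates $\mathcal V$ and integrates this function to at least $2\ell$.

This measure annihilates every entire $H$ of type at most one that is bounded on $\mathbb R$. Indeed, for $0<\lambda<1$, the function $H(\lambda\,\cdot)$ is reproduced by convolution with an element of $\mathcal V$. Apply Fubini and let $\lambda\uparrow1$.

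Replace $\nu$ by its odd part. Then

$$2\ell\le\int\operatorname{sgn}\,d\nu=\int(\operatorname{sgn}-f_a)\,d\nu\le\ell\|\nu\|\le2\ell.$$

So $\|\nu\|=2$ and $\nu([a,\infty))=\ell$. Moreover, $\nu$ is carried by the points of maximal error. These are among $\pm a$ and the zeros $\pm x_j$ of $F=f_a'$.

*Step 3 (an atom at the median).* Bernstein's inequality shows that $F$ is bounded on $\mathbb R$. Hadamard's theorem gives $F(z)=F(0)\prod_j(1-z^2/x_j^2)$. Hence $0<F(a)\le F(0)\le F(iy)$ for real $y$.

For $y\ne0$, the function

$$x\mapsto\frac{x}{x^2+y^2}\Big(1-\frac{F(x)}{F(iy)}\Big)$$

is odd, entire of type at most one, and bounded on $\mathbb R$. Its $\nu$-integral over $[a,\infty)$ is therefore zero. Integrating this identity against $dy/\pi$ gives

$$\ell=\nu(\{a\})\cdot\frac1\pi\int_{\mathbb R}\frac{a}{a^2+y^2}\frac{F(a)}{F(iy)}\,dy.$$

The last factor lies in $(0,1]$, so $\nu(\{a\})\ge\ell$. The positive part $\nu_+$ is thus a probability measure with

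$$\nu_+([a,\infty))=\tfrac{1+\ell}2>\tfrac12+\tau,\qquad\nu_+((-\infty,a])\ge\tfrac{1+\ell}2>\tfrac12+\tau.\tag{4}$$

*Step 4 (priors).* Let $\tilde\nu$ be $\operatorname{sinc}^2(\varepsilon x/2)\,\nu$, rescaled to norm two. Its Fourier transform vanishes on $|s|\le1-\varepsilon$ and has bounded derivative. Also $\tilde\nu\to\nu$ in norm as $\varepsilon\to0$.

Put $\Omega=(1+\varepsilon)\sqrt L/(1-\varepsilon)$. Let $G_1$ mix the image of $\tilde\nu_+$ under $x\mapsto x/\Omega$, with weight $1-\varepsilon$, and the Cauchy law, with weight $\varepsilon$. Let $G_0$ be its reflection. For small $\varepsilon$, (4) shows that independent draws from $G_1$ have median $a/\Omega$ and satisfy Assumption 1 with $\delta_0=0$, with probability tending to one.

The transform of $\Delta=(G_1-G_0)*\varphi$ vanishes on $|s|\le(1+\varepsilon)\sqrt L$. Plancherel's theorem gives

$$\int(1+x^2)\Delta^2\le m^{-(1+\varepsilon)^2+o(1)}.$$

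Since $G_0*\varphi\ge c\varepsilon/(1+x^2)$, the one-observation $\chi^2$ divergence is $o(1/m)$. So $R_m^{\rm G}\ge a/\Omega$ eventually. Let $\varepsilon\downarrow0$ and $a\uparrow\Lambda(\tau)$. ∎

## Appendix D. Theorem 3: The Phase Diagram

### D.1 The obstacle problem

**Lemma 3 (Shape of $B$).** The map $B:(0,\sqrt2]\to(0,1]$ is a continuous increasing bijection, and its inverse satisfies (a)–(c) of Theorem 3.

*Proof. Step 1 (a barrier).* Let $\gamma(z)=\operatorname{Re}\sqrt{a^2-z^2}\ge0$. This function is uniformly continuous, subharmonic, harmonic off $E_a$, and zero on $E_a$. From $2\gamma^2=|a^2-z^2|+a^2-x^2+y^2$ we get $|y|\le\gamma\le\sqrt{a^2+y^2}$.

Put $\Omega=\sqrt{1+a^2/2}$. On the lines $|y|=\Omega$ we have $Q_a\le\Omega^2\le\Omega\gamma$. An admissible $v$ is bounded above between these lines. The Phragmén–Lindelöf principle on the strip minus $E_a$ gives

$$v\le\Omega\gamma\qquad(|y|\le\Omega).\tag{5}$$

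For $a<1$, the function $\sqrt{1-a^2}\,\gamma$ is at most $(1+y^2)/2$, so it is admissible. Therefore

$$a\sqrt{(1-a^2)_+}\le B(a)\le\min\Big\{a\sqrt{1+a^2/2},\ \tfrac12+\tfrac{a^2}4\Big\}.\tag{6}$$

*Step 2 (scaling).* We have $Q_{\lambda a}(\lambda z)-\frac12=\lambda^2(Q_a(z)-\frac12)$. Let $v$ be admissible for $a$. Each of the following is admissible for $\lambda a$.

- For $\lambda<1$, the function $\lambda^2v(z/\lambda)$. So $B(a)/a^2$ is nonincreasing.
- For $\lambda>1$, the function $\lambda^2v(z/\lambda)-(\lambda^2-1)/2$. So the equality $B(a)=\frac12+\frac{a^2}4$ persists when $a$ increases.
- For $\lambda>1$, the function $\kappa v(z/\lambda)$, with some $\kappa>1$ independent of $v$. So $B$ is strictly increasing.

To check the last item, put $s=Q_a(z)-\frac12\ge\operatorname{dist}(z,E_a)^2/4$. By (5), there is $s_0>0$ such that $v(z)\le1/4$ whenever $s<s_0$. Choose $\kappa\in(1,2)$ with $\kappa(\frac12+s)\le\frac12+\lambda^2s$ for all $s\ge s_0$.

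Continuity follows from $B(a)\le B(\lambda a)\le\lambda^2B(a)$ for $\lambda>1$.

*Step 3 (an explicit extremal function).* On the first quadrant, consider

$$\zeta(\omega)=\tfrac2\pi\,\omega\arctan(1/\omega).$$

It maps the positive real axis monotonically onto $(0,2/\pi)$. It maps $\{is:s>1\}$ monotonically onto $(2/\pi,\infty)$. For $0<s<1$ it sends $is$ to $\frac2\pi s\operatorname{artanh}s+is$.

Apply the argument principle, indenting at $i$, where $\operatorname{Re}\zeta\to+\infty$. It shows that $\zeta$ is conformal onto

$$\mathcal D=\{0<y<1,\ x>\tfrac2\pi y\operatorname{artanh}y\}.$$

The inverse $\omega(z)$ is $O(|z-2/\pi|^{-1/2})$ near $2/\pi$ and tends to $i$ as $x\to\infty$. On $\mathcal D$ define

$$U(z)=\frac{y^2}2+\operatorname{Re}\int_0^z\omega(z')\,dz'.$$

Then $\Delta U=1$, $U_x=\operatorname{Re}\omega>0$, and $U_y=y-\operatorname{Im}\omega$. The boundary values are as follows.

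- On the curved boundary, $\omega=iy$. So $U$ and its gradient vanish there, and $U\ge0$ in $\mathcal D$.
- On $(0,2/\pi)$, $U_y=0$.
- On $(2/\pi,\infty)$, $U_y<0$ and $U$ is constant. Letting $x\to\infty$ identifies the constant as $\int_0^1(1-y)\,dy=1/2$.

Extend $U$ by zero to the upper half-plane, and then evenly in $y$. The extension is continuous, and it is $C^1$ off the slit $[2/\pi,\infty)$. The slit contributes a negative measure to its Laplacian. Hence $\Delta U\le\mathbf 1_{x>0}$ as distributions.

If $a\ge4/\pi$, then $x_a=a-2/\pi\ge a/2$. Since $\Delta Q_a\ge\mathbf 1_{|x|>a/2}$, the function

$$v(z)=Q_a(z)-U(z-x_a)-U(-z-x_a)$$

is admissible. It has $v(0)=\frac12+\frac{a^2}4$, so $B(a)=\frac12+\frac{a^2}4$ for $a\ge4/\pi$.

*Step 4 (conclusion).* We now have $B(\sqrt2)=1$, and (6) gives $B(a)\sim a$ at zero. This proves bijectivity and (a).

By Step 2, the equality $B(a)=\frac12+\frac{a^2}4$ holds exactly on an interval $[a_c,\sqrt2]$. Step 3 gives $a_c\le4/\pi$, and (6) forces $a_c^2\ge2/7$. This proves (b) with $\beta_c=\frac12+\frac{a_c^2}4$.

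Finally, $B(a)>a^2/2$ on $[4/\pi,\sqrt2)$. Monotonicity of $B(a)/a^2$ extends this to all $a<\sqrt2$, which is (c). ∎

In the rest of the proof, for a given $a<\sqrt2$, write

$$A=a\sqrt L,\qquad d(w)=(A-|w|)_+,\qquad J(z)=LQ_a(z/\sqrt L)=\tfrac12(L+y^2)+q_A(x).$$

### D.2 Upper bound

For $\beta=1$ the sample median suffices, since $\max_s|e_s|\le\sqrt{2L}$ with probability tending to one.

Let $\beta<1$ and $a\in(a_*(\beta),\sqrt2)$. By Lemma 3, there are an admissible $v$, a point $x_0\in[-a,a]$ and $\varepsilon\in(0,1)$ such that $b=(1-\varepsilon)v(x_0)$ satisfies

$$\max(\beta,a^2/2)<b\le\tfrac12+\tfrac{a^2}4.\tag{7}$$

By Lemma 1, it is enough to construct an $A$-counter.

*Step 1 (a concentrated entire density).* We use the following case of the $L^2$ extension theorem (Ohsawa, 1988; see also Guan and Zhou, 2015). If $u$ is subharmonic on $\mathbb C$ and $u(z_0)$ is finite, there is an entire $H$ with

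$$|H(z_0)|^2=e^{u(z_0)},\qquad\int_{\mathbb C}\frac{|H|^2e^{-u}}{(1+|z-z_0|^2)^2}\,dx\,dy\le C,$$

where $C$ is absolute. Take $u(z)=(1-\varepsilon)Lv(z/\sqrt L)$ and $z_0=x_0\sqrt L$. The sub-mean inequality gives

$$|H(z)|^2\le C(1+|z-z_0|^2)^2\exp\Big(\sup_{|z'-z|\le1}u(z')\Big).$$

The supremum is at most $(1-\varepsilon)J(z)+O(\sqrt L+|y|)$. For $z\in E_A$ it is at most $o(L)$, by (5).

Set $\psi_0(z)=H(z)\overline{H(\bar z)}\operatorname{sinc}^6(z-z_0)$. This function is entire and nonnegative on $\mathbb R$, with $\psi_0(z_0)=m^b$. Since $\sqrt L+|y|=o(J)$ uniformly, for large $m$ we have

$$|\psi_0(z)|\le\frac{e^{(1-\varepsilon/2)J(z)}}{1+x^2}\ \text{ on }\mathbb C,\qquad\psi_0(x)\le\frac{m^{o(1)}}{1+x^2}\ \text{ on }E_A.\tag{8}$$

On $|z-z_0|\le2$ we have $|\psi_0|\le e^2m$. Its Taylor polynomial $P$ at $z_0$ of degree $N=\lceil3L\rceil$ therefore approximates it within $o(1)$ on $I=[z_0-1,z_0+1]$. Expansion in Legendre polynomials gives $|P(z_0)|\le(N+1)^2\int_I|P|$. Thus $\int_{\mathbb R}\psi_0\ge m^{b-o(1)}$. The probability density $\psi=\psi_0/\int_{\mathbb R}\psi_0$ gives $E_A$ mass at most $m^{-b+o(1)}$.

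*Step 2 (deconvolution).* Define the real function

$$k(w)=\int\psi(w+iy)\varphi(y)\,dy=\frac1{\sqrt{2\pi}}\int\psi(x+iy)\,e^{(x+iy-w)^2/2}\,dy.$$

The second expression holds for every real $x$, by a contour shift justified by (8). Choose $x=w$ if $|w|\ge A$. Otherwise choose the midpoint between $w$ and a nearest point of $E_A$. In both cases $|x|\ge|w|$ and $q_A(x)+(x-w)^2/2=d(w)^2/4$. Hence

$$|k(w)|\le m^{1/2-b+o(1)}\,\frac{e^{d(w)^2/4}}{1+w^2}.$$

The first expression gives $\hat k(s)=e^{s^2/2}\hat\psi(s)$. So $k*\varphi=\psi$ and $\int k=1$.

Put $\kappa=m^{-b}e^{A^2/2}$, which is at most one by (7), and define

$$g(w)=(1-\kappa)\int_{-\infty}^wk+\kappa\,\mathbf 1_{w>0}.$$

The second term will offset the large variance contributed by means in $(-A,A)$. Integrating the bound on $k$ from the nearer infinity gives

$$|g(w)-\mathbf 1_{w>0}|\le m^{1/2-b+o(1)}e^{d(w)^2/4}.\tag{9}$$

*Step 3 (mean and variance).* The mean

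$$f(\theta)=\mathbb Eg(\theta+Z)=(1-\kappa)\int_{-\infty}^\theta\psi+\kappa\Phi(\theta)$$

lies in $[0,1]$. On $E_A$ it is within $m^{-b+o(1)}$ of $\mathbf 1_{\theta>0}$. Put $\rho(\theta)=\max\{1,e^{(A^2-\theta^2)/2}\}$. For $|\theta|<A$,

$$\min\{f(\theta),1-f(\theta)\}\ge\kappa\Phi(-|\theta|)\ge m^{-b-o(1)}\rho(\theta).$$

The expression $(A-|w|)^2-(|\theta|-|w|)^2$ is affine in $|w|$. Evaluating it at $|w|=0$ and $|w|=A$ shows that $\mathbb Ee^{d(\theta+Z)^2/2}\le1+2A\rho(\theta)$. Also, (7) gives $\Phi(-|\theta|)\le e^{-A^2/2}\rho(\theta)\le m^{1-2b}\rho(\theta)$. With (9), these yield

$$\operatorname{Var}g(\theta+Z)\le\mathbb E\big(g(\theta+Z)-\mathbf 1_{\theta>0}\big)^2\le m^{1-2b+o(1)}\rho(\theta).$$

*Step 4 (counting).* Suppose $n$ entries of $\theta$ are at most $-A$. Put $\Gamma=\sum_{|\theta_s|<A}\rho(\theta_s)$. Since $b>\beta$, Step 3 gives, for large $m$,

$$m/2-\mathbb ET\ge\tau m/2+m^{-b-o(1)}\Gamma,\qquad\operatorname{Var}T\le m^{1-2b+o(1)}(m+\Gamma).$$

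The squared gap is at least $(\tau m)^2/4$ and at least $\tau m^{1-b-o(1)}\Gamma$. Chebyshev's inequality therefore gives

$$\mathbb P(T\ge m/2)\le m^{2(\beta-b)+o(1)}+m^{\beta-b+o(1)}.$$

The opposite case is identical with $1-f$ in place of $f$. So $g$ is an $A$-counter. Let $a\downarrow a_*(\beta)$. ∎

### D.3 Lower bound

Fix $0<a<a_*(\beta)$ and $b\in(B(a),\beta)$. Put

$$W(w)=m^{b-1/2}\,\frac{e^{-d(w)^2/4}}{1+w^2}.$$

*Step 1 (a nearly invisible plateau).* We claim that for large $m$ there is a signed measure $\xi$ on $E_A$, with $\int(1+x^2)\,d|\xi|\le m^b$, such that $D_0=\mathbf 1_{(-A,A)}dx+\xi$ satisfies $|D_0*\varphi|\le W$ everywhere.

The allowed measures $\xi$ form a convex weak-* compact set. If the claim fails, the constraints at finitely many points $w_j$ are already infeasible. Finite-dimensional separation then gives real $c_j$ such that $\psi(z)=\sum_jc_j\varphi(z-w_j)$ satisfies

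$$\int_{-A}^A\psi>m^b\sup_{E_A}\frac{|\psi(x)|}{1+x^2}+\sum_j|c_j|W(w_j).$$

Scale the left side to equal $m^b$. Then $\psi(z_0)\ge m^b/(2A)$ at some $z_0\in[-A,A]$, and $|\psi(x)|\le1+x^2$ on $E_A$. Moreover,

$$|\psi(z)|\le m^{1/2}e^{y^2/2}\sup_w\,(1+w^2)e^{d(w)^2/4-(x-w)^2/2}\le CL(1+x^2)e^{J(z)}.$$

For the last inequality, use $1+w^2\le2(1+x^2)(1+(x-w)^2)$. When $|x-w|\le2\sqrt L$, apply the definition of $q_A$. Otherwise use $d(w)^2/4\le L/2$ and $q_A\ge0$.

Consider the subharmonic function

$$v_0(z)=L^{-1}\log\big|\psi(\sqrt Lz)\operatorname{sinc}^2(\sqrt Lz-z_0)\big|.$$

For some $\varepsilon_m\to0$, these bounds give $v_0\le(1+\varepsilon_m)Q_a$ on $\mathbb C$, $v_0\le\varepsilon_m$ on $E_a$, and $v_0(z_0/\sqrt L)\ge b-\varepsilon_m$. So $(v_0-\varepsilon_m)/(1+\varepsilon_m)$ is admissible. For large $m$ this contradicts $b>B(a)$, proving the claim.

*Step 2 (smoothing).* Convolve $D_0$ with a fixed smooth probability density supported in $[-1,1]$, and call the result $D$. Put $A_1=A-1$ and $\Xi=D*\varphi$. Then $D=1$ on $[-A_1,A_1]$. Since $W$ changes by a factor $e^{O(\sqrt L)}$ over unit distances,

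$$|D|+|D'|\le\frac{m^{b+o(1)}}{1+x^2},\qquad|\Xi|+|\Xi'|\le m^{o(1)}W.\tag{10}$$

*Step 3 (priors with exact counts).* Put $\bar n=m-n$ and $r=n-\bar n\le m^{1-\beta+o(1)}$. Let $G_+$ put mass $1/2$ at $A_1$ and have density $1/(\pi(1+(x-A_1)^2))$ on $(A_1,\infty)$. Let $G_-$ be its reflection.

The measure $\nu=-rD'(x)\,dx$ has mass $r$ on $[A_1,\infty)$, mass $-r$ on $(-\infty,-A_1]$, and vanishes in between. Define

$$G_+^*=\frac{\bar nG_++\nu|_{[A_1,\infty)}}{n},\qquad G_-^*=\frac{nG_-+\nu|_{(-\infty,-A_1]}}{\bar n}.$$

Both have mass one. By (10), $|dG_\pm^*/dG_\pm-1|\le m^{b-\beta+o(1)}\to0$, so both are probability measures for large $m$.

- Prior 0 shuffles $\bar n$ draws from $G_+$ and $n$ draws from $G_-$.
- Prior 1 shuffles $n$ draws from $G_+^*$ and $\bar n$ draws from $G_-^*$.

With probability tending to one, at least $r=o(m)$ members of the larger group fall on its atom. On that event the medians are $-A_1$ and $A_1$, respectively, and Assumption 1 holds with $\delta_0=0$.

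*Step 4 (indistinguishability).* Write $p_\pm=G_\pm*\varphi$ and $p_\pm^*=G_\pm^**\varphi$. Using the atom for $\pm w\le A_1$ and the continuous part beyond it,

$$p_\pm(w)\ge m^{-o(1)}\,\frac{e^{-d(w)^2/2}}{1+w^2}\qquad(\pm w\ge-1).\tag{11}$$

Take a fixed smooth $\chi$ that equals zero on $(-\infty,-1]$ and one on $[1,\infty)$. Set

$$\tilde p_+=p_+-\frac r{\bar n}(\chi\Xi)',\qquad\tilde p_-=p_--\frac rn\big((1-\chi)\Xi\big)'.$$

Both integrate to one. By (10), (11) and $e^{d^2/4}\le m^{1/2}$,

$$\sup\Big|\frac{\tilde p_\pm}{p_\pm}-1\Big|\le m^{b-\beta+o(1)},\qquad\int\frac{(\tilde p_\pm-p_\pm)^2}{p_\pm}\le m^{-1+2(b-\beta)+o(1)}=o(1/m).$$

Thus $\tilde p_\pm$ are positive densities. Replacing $p_\pm$ by $\tilde p_\pm$ changes the data law under Prior 0 by $o(1)$ in total variation. After this replacement the total intensities agree exactly:

$$\bar n\tilde p_++n\tilde p_-=\bar np_++np_--r\Xi'=np_+^*+\bar np_-^*.$$

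Also $p_\pm^*/\tilde p_\pm\to1$ uniformly. Integrating (11) over $[-1,1]$ gives

$$m\int\min(\tilde p_+,\tilde p_-)\ge m^{1-a^2/2-o(1)}\to\infty.$$

Lemma 2 now shows that the two data laws have total variation distance $o(1)$. Hence $R_m^{\rm G}\ge a\sqrt L-1$ for large $m$. Letting $a\uparrow a_*(\beta)$ completes the proof of Theorem 3. ∎
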